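\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Robust Densest Subgraph Discovery\\ with Few Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In robust densest subgraph discovery, introduced by Miyauchi and Takeda, each edge weight is known only to lie in an interval.
Their algorithm for certifying a near-optimal answer samples every uncertain edge.
We ask how many edges have to be measured.
Suppose that a measurement reveals one weight exactly, at unit cost, and that uncertain weights lie strictly inside their intervals.
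Let $k$ be the smallest number of measurements with which someone who already knows the weights can prove the exact maximum density.
We give a randomized algorithm that does not know $k$, makes $O(k/\delta^4)$ measurements in expectation, and always ends with a proof that its output has robust ratio at least $1-\delta$.
The graph and the weights are arbitrary.
The bound concerns measurements, not running time.
In contrast, on $m$ edges the competitive ratio is $\Omega(m)$ for $\delta=0$, is $\Omega(\sqrt m)$ for deterministic algorithms, and is $\Omega(\sqrt m)$ if the density is replaced by the weight of a set in a general set system.
For integer weights we also give a polynomial-time algorithm that uses $k/\delta^3$ measurements, up to logarithmic factors, and whose output is $(1-\delta)$-approximate with high probability but is not certified.
\end{abstract}

\section{Introduction}\label{sec:introduction}

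Dense subgraphs are used to locate protein complexes, online communities, and other tightly connected groups~\cite{Lanciano+24}.
Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m$ edges, and nonnegative edge weights $w$.
Write $E(S)$ for the edges inside $S\subseteq V$ and $w(S)$ for their total weight.
The \emph{density} of a nonempty set $S$ is $f_w(S)=w(S)/|S|$.
The maximum density $\OPT(w)$, and a set attaining it, can be computed in polynomial time~\cite{Goldberg84,Charikar00}.

The weights often come from experiments and are not known exactly.
Miyauchi and Takeda~\cite{MT18} assume that each $w_e$ lies in a given interval $[l_e,r_e]$.
They evaluate $S$ by its \emph{robust ratio}, the minimum of $f_{w'}(S)/\OPT(w')$ over all $w'$ allowed by the intervals.
They show that every set may have a robust ratio close to zero, and that sampling all uncertain edges often enough raises the ratio to nearly one.

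When each edge needs its own experiment, we would like to leave most edges alone.
The natural benchmark is a clairvoyant who knows $w$ and measures only what is needed to convince someone else.
Its cost $k$ can be far below the size of the graph.
Can an algorithm that does not know $w$ succeed with $O(k)$ measurements?

Such questions are studied under the name of \emph{explorable uncertainty}.
For objectives that compare sums of unknown values, the known worst-case answers are negative~\cite{EHK16,Meissner18,MS23}.
One decisive value can be hidden among many that look alike, and only the clairvoyant knows where it is.

\subsection{Our Contribution}

We show that for densest subgraphs this obstacle disappears once randomization and an arbitrarily small loss $\delta$ are allowed.
Throughout, measurements are exact and have unit cost, uncertain weights lie strictly inside their intervals, and the clairvoyant must prove the exact maximum density.
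These are the conventions of~\cite{MS23,Schloter25}.

Our main result (Theorem~\ref{thm:main}) is an algorithm that makes $O(k/\delta^4)$ measurements in expectation.
It always returns a set whose robust ratio under the remaining intervals is at least $1-\delta$, and it determines the maximum density within the same factor.
The hidden constant is absolute.
The weights need not be random, and they may be arbitrarily close to the ends of their intervals.
We do not bound the running time of this algorithm.

Theorem~\ref{thm:negative} shows that the main features of this statement are necessary.
The competitive ratio must grow at least like $1/\delta$, up to $\Omega(m)$ at $\delta=0$.
It is $\Omega(\sqrt m)$ without randomization, and $\Omega(m)$ if the clairvoyant may also lose a factor $1-\delta$.
For maximizing a sum over a general set system it is $\Omega(\sqrt m)$, even with randomization and approximation.

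The main difficulty is to find a dense set that is \emph{cheap to verify}.
There may be exponentially many overlapping possibilities, and most of the truly dense sets may be too large to measure.
We prove that $O(k/\delta^2)$ statistical tests, chosen at random from a distribution that does not depend on the unmeasured weights, expose a cheap dense set with constant probability (Lemma~\ref{lem:capture}).

Finally, for integer weights, Theorem~\ref{thm:poly} gives a polynomial-time algorithm with $k/\delta^3$ measurements up to logarithmic factors.
Its output is $(1-\delta)$-approximate with high probability, but the measured edges need not prove this.

\subsection{Related Work}

Kuroki et al.~\cite{Kuroki+20} continued the study in~\cite{MT18} with noisy queries to sums of edge weights.
Uniform edge sampling preserves the maximum density approximately~\cite{McGregor+15,EHW15}.
The resulting bounds depend on the size of the graph or on gaps between densities, and are not stated in terms of $k$.

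Explorable uncertainty goes back to Kahan~\cite{Kahan91}.
Constant competitive ratios are known for problems decided by comparing single values, such as minimum spanning trees~\cite{Erlebach+08}.
For sums, linear lower bounds were proved by Erlebach, Hoffmann, and Kammer~\cite{EHK16} and by Mei{\ss}ner~\cite{Meissner18}.
Megow and Schl\"oter~\cite{MS23} avoid these bounds for set selection by assuming independent random weights.
Their ratio is polylogarithmic in the number of sets, which is exponential in our problem.
Maehara and Yamaguchi~\cite{MY20} bound the absolute number of query rounds for stochastic packing problems.
The closest model to ours is that of Schl\"oter~\cite{Schloter25}, who also compares approximate certificates with the smallest exact one.
He treats the knapsack problem in the offline setting, where the true values are known.
We know of no earlier constant competitive ratio for densest subgraphs.

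We borrow several tools.
The credit scheme in Lemma~\ref{lem:shrink} is the one of Cicalese and Laber~\cite{CL08}.
Balanced orientations are standard~\cite{Hajek90,DCS17}.
The logarithmic program in Lemma~\ref{lem:capture} is of Eisenberg--Gale type~\cite{EG59}, and Lemma~\ref{lem:search} uses optimism as in bandit algorithms~\cite{ACF02}.
Section~\ref{sec:poly} uses flow diffusion in the spirit of~\cite{FWY20}, and the link between density deletion and submodular cover~\cite{CCK25}.

\subsection{Paper Organization}

Section~\ref{sec:preliminaries} collects standard tools.
Section~\ref{sec:main} defines the problem and proves the lower bounds and the main theorem.
Section~\ref{sec:poly} gives the polynomial-time algorithm, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:preliminaries}

We write $t^+=\max\{t,0\}$, and $z(S)=\sum_{v\in S}z_v$ for $z\in\mathbb{R}^V$.
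The indicator vector of $S$ is $\one_S$.

An \emph{orientation} of edge weights $r$ splits each $r_{uv}$ into nonnegative parts $a(v,u)$ and $a(u,v)$.
We put $a(v,u)=0$ on non-edges.
The \emph{load} of $v$ is $L_v=\sum_u a(v,u)$.
For $z\in\mathbb{R}_{\ge0}^V$, define
\[
\cut(z)=\sum_{v,u}a(v,u)\,(z_v-z_u)^+,
\]
and let $\cut(S)=\cut(\one_S)$.
Then $r(S)=L(S)-\cut(S)$.
Also, $\cut(z)$ is the integral over $t\ge0$ of the cut of the \emph{level set} $\{v: z_v>t\}$.

An orientation is \emph{balanced} if it minimizes $\sum_v L_v^2$.
Let $\ex(\lambda)=\max_{S\subseteq V}(r(S)-\lambda|S|)$, where $S$ may be empty.

\begin{fact}\label{fact:balanced}
In a balanced orientation, $\sum_v(L_v-\lambda)^+\le\ex(\lambda)$ for every $\lambda$.
In particular, $L_v\le\OPT(r)$ for all $v$.
\end{fact}
\begin{proof}
If $a(v,u)>0$, then $L_v\le L_u$, since otherwise moving weight from $v$ to $u$ lowers the objective.
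Hence $U=\{v:L_v>\lambda\}$ has $\cut(U)=0$, and the sum equals $r(U)-\lambda|U|$.
\end{proof}

\begin{fact}\label{fact:pz}
If $J$ is a sum of independent indicators with mean $j>0$, then $\Pr[J>j/2]\ge j/(4(1+j))$.
\end{fact}

This is the Paley--Zygmund inequality with $\E[J^2]\le j+j^2$.
We also use the Chernoff and Hoeffding bounds, and Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$.

\section{Robust Densest Subgraph Problem\\ with Measurements}\label{sec:main}

\subsection{Problem Definition}

Each edge has known bounds $0\le l_e\le r_e$.
If $l_e=r_e$, this is its weight.
Otherwise the edge is \emph{uncertain}, and $l_e<w_e<r_e$.
\emph{Measuring} $e$ replaces both bounds by $w_e$.
The symbols $l$ and $r$ denote the current bounds.
The weights are fixed in advance and do not depend on the random choices of the algorithm.

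\begin{problem}\label{prob:main}
Given $G$, $l$, $r$, and $\delta\in[0,1)$, measure edges adaptively until
\begin{equation}\label{eq:stop}
\OPT(l)\ge(1-\delta)\,\OPT(r),
\end{equation}
and return a densest subgraph $S_{\mathrm{out}}$ for $l$.
\end{problem}

This is the certificate used in~\cite{MT18}.
Every $w'$ with $l\le w'\le r$ satisfies $f_{w'}(S_{\mathrm{out}})\ge\OPT(l)\ge(1-\delta)\OPT(w')$, so the robust ratio is at least $1-\delta$.

For $Q\subseteq E$, let $r^Q$ agree with $w$ on $Q$ and with $r$ elsewhere.
Call $Q$ an \emph{exact certificate} if $\OPT(r^Q)=\OPT(w)$.
Any set of measurements that determines the maximum density has this property.
We fix a smallest exact certificate $Q^*$ for the initial bounds and a densest subgraph $S^*$ for $w$, and put
\[
k=|Q^*|,\qquad \lambda^*=\OPT(w).
\]
The set $Q^*$ remains an exact certificate as edges are measured.
It contains every uncertain edge of $E(S^*)$, since otherwise $r^{Q^*}(S^*)>w(S^*)$.
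In particular, \eqref{eq:stop} holds at the start if $k=0$.

We begin with the limits on what can be achieved.

\begin{theorem}\label{thm:negative}
The following hold for infinitely many $m$.
\begin{enumerate}
\item[(a)] If $\delta\le1/(2m)$, every randomized algorithm makes at least $m/2$ measurements in expectation on some instance with $k\le1$.
\item[(b)] For fixed $\delta\in(0,1)$, every deterministic algorithm makes $\Omega(m)$ measurements on some instance with $k=O(\sqrt m)$.
\item[(c)] For $\delta\in(0,1)$, every randomized algorithm makes at least $m/2$ measurements in expectation on some instance in which one measurement suffices for~\eqref{eq:stop}.
\item[(d)] Let $\OPT$ instead be the maximum total weight of a set in a given family over $m$ elements. For fixed $\delta\in(0,1)$, every randomized algorithm makes $\Omega(m)$ measurements in expectation on some instance with $k=O(\sqrt m)$.
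\end{enumerate}
\end{theorem}
\begin{proof}
Uncertain weights have bounds $0$ and $1$ unless stated otherwise.
Let $N=\binom s2$ with $s\ge3$.

(a) Take an uncertain clique on $s$ vertices, and a disjoint known edge of density $(N-3/4)/s$.
Thus $m=N+1$.
One uniformly random clique edge has weight $1/4$, and the others have weight $1-1/(4N)$.
Proper subsets of the clique have $r$-density at most $(N-s/2)/s$.
Hence the special edge is an exact certificate, and $\lambda^*=(N-3/4)/s$.
Until this edge is measured, $\OPT(r)\ge(N-1/4)/s$, so~\eqref{eq:stop} fails.
Finding it takes at least $(N+1)/2$ measurements in expectation.

(b) Take $N$ disjoint uncertain cliques on $s$ vertices, so $m=N^2$.
Let $j=\lfloor(1-\delta)^2(s-1)^2/8\rfloor$ and $\tau=(1-\delta)/(N+1)$, with $s$ large.
In each clique, the adversary answers $1-\tau$ to the first $j$ measurements and $\tau$ afterwards.
A graph with $j$ unit edges has maximum density at most $\sqrt{j/2}$.
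So, while some clique has fewer than $j$ measured edges,
\begin{align*}
\OPT(l)&\le\sqrt{j/2}+\tau(s-1)/2\le\tfrac38(1-\delta)(s-1),\\
\OPT(r)&\ge(1-\tau)(s-1)/2>\tfrac38(s-1).
\end{align*}
The algorithm therefore makes at least $Nj$ measurements.
When the last clique receives its $j$th measurement, give all its edges weight $1-\tau$, and give all other unmeasured edges weight $\tau$.
The last clique and one edge of weight $\tau$ from each other clique form an exact certificate, because $N-1+\tau\le(1-\tau)N$.
Thus $k<2N$.

(c) Take $m$ disjoint uncertain edges.
A random one has weight $1-\delta$, and the others have weight $(1-\delta)/2$.
Then~\eqref{eq:stop} holds exactly when the special edge has been measured.

(d) Let $\tau=(1-\delta)/(4s)$ and $\sigma=\tau/(4s+2)$.
Take disjoint groups $R_1,\dots,R_s,C_1,\dots,C_s$, each of $s$ elements with bounds $0$ and $\tau$, and $s^2$ further elements $g_{ij}$.
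The sets are $R_i\cup C_j\cup\{g_{ij}\}$, and $m=3s^2$.
In the \emph{null} instance, each group has one uniformly random \emph{low} element of weight $\tau/2$, its other elements have weight $\tau-\sigma$, and each $g_{ij}$ has weight $\sigma$.
To get the real instance, choose $(i,j)$ uniformly, raise the low elements of $R_i$ and $C_j$ to $\tau-\sigma$, and raise $g_{ij}$ to $1-\sigma$.

The chosen set has weight $1+2s\tau-\tau/2$.
Together with the remaining low elements it forms an exact certificate, so $k<4s$.
Condition~\eqref{eq:stop} fails until $g_{ij}$ is measured.
Consider the first $t=\lfloor s^2/10\rfloor$ measurements on the null instance.
Each of the first $s/2$ measurements in a group finds its low element with probability at most $2/s$, and at most $2t/s$ groups receive more.
So at most $4t/s$ low elements are found in expectation.
With probability at least $1-5t/s^2\ge1/2$, none of the three raised elements is touched.
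In that event the run on the real instance is the same and has not finished.
\end{proof}

\subsection{Algorithm and Analysis}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$, there is a randomized algorithm for Problem~\ref{prob:main} that does not know $k$ and makes $O(k/\delta^4)$ measurements in expectation.
No bound on its running time is claimed.
\end{theorem}

The algorithm runs trials with a guess $K$ for $k$, and stops whenever~\eqref{eq:stop} holds.
A trial first lowers $\OPT(r)$ to nearly $\lambda^*$.
It then searches for a set with at most $K$ uncertain edges that contains a nearly densest subgraph.
We develop the parts in four lemmas and assemble them in Algorithm~\ref{alg:trial}.

\subsubsection*{Lowering the upper bound}
For $\eta\in(0,1)$, the procedure $\textsc{Shrink}(K,\eta)$ gives every edge a credit, initially zero.
It repeatedly takes a densest subgraph $T$ for $r$ and raises the credit of each uncertain $e\in E(T)$ at rate $r_e$.
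When a credit reaches $1$, that edge is measured and $T$ is recomputed.
The procedure ends when the total credit reaches $3K/\eta$, or when $T$ has no uncertain edge.

\begin{lemma}\label{lem:shrink}
$\textsc{Shrink}(K,\eta)$ makes at most $3K/\eta$ measurements.
If $K\ge k$, then afterwards $\OPT(r)\le(1+\eta)\lambda^*$.
\end{lemma}
\begin{proof}
Each measurement uses one unit of credit.
If the second claim fails at the end, it fails throughout.
Then, at all times, the uncertain edges of $Q^*\cap E(T)$ have total $r$-weight at least
\[
r(T)-r^{Q^*}(T)\ge r(T)-\lambda^*|T|\ge\tfrac\eta2\,r(T).
\]
So the procedure spends all its credit, and $Q^*$ receives at least $3K/2>k$ of it.
This is impossible, since no edge receives more than $1$.
\end{proof}

\subsubsection*{From edges to vertices}
Freeze $r$ at this point, and scale all weights so that $\OPT(r)=1$.
Fix a balanced orientation $a$ of $r$.
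Its loads are at most $1$.
Define the \emph{loss} of a vertex by
\[
b_v=1-\sum_{u:\,a(v,u)>0}a(v,u)\frac{w_{uv}}{r_{uv}}\in[0,1].
\]
Since $w\le r$, every set $S$ satisfies
\begin{equation}\label{eq:dense}
w(S)\ge|S|-b(S)-\cut(S).
\end{equation}
One measurement gives a sample in $[0,1]$ with mean $b_v$.
Choose $u$ with probability $a(v,u)$ and return $1-w_{uv}/r_{uv}$; with the remaining probability, return $1$.

Given $H\subseteq E$ and $\lambda\in[1-\eta,1]$, put $\varepsilon=2\eta$ and
\begin{equation}\label{eq:h}
h_v=(L_v-\lambda)^++\eta\cdot\one[v\text{ meets an edge of }H].
\end{equation}
Then $h_v\le\varepsilon$, and $h(V)\le\ex(\lambda)+2|H|$ by Fact~\ref{fact:balanced}.
The known vector $h$ bounds both the cut and the loss of the unknown set $S^*$.

\begin{lemma}\label{lem:structure}
Suppose that $\lambda\le\lambda^*$ and $E(S^*)\cap H\ne\emptyset$.
Then $h(S^*)\ge\varepsilon$ and $\cut(S^*)\le h(S^*)$.
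Moreover, every $z$ with $0\le z\le\one_{S^*}$ satisfies
$\langle z,b\rangle\le\eta\|z\|_1+h(S^*)$.
\end{lemma}
\begin{proof}
The first claim holds because $S^*$ contains both ends of an edge of $H$.
For $v\in S^*$, let
\[
i_v=\sum_{u\in S^*}a(v,u)\frac{w_{uv}}{r_{uv}},\qquad g_v=\max\{L_v,\lambda\}-i_v,
\]
omitting terms with $a(v,u)=0$.
Since $\sum_{v\in S^*} i_v=w(S^*)\ge\lambda|S^*|$, we have $g(S^*)\le h(S^*)$.
Now $g_v\ge L_v-i_v\ge\sum_{u\notin S^*}a(v,u)\ge0$, which bounds the cut.
Also $b_v\le1-i_v\le\eta+g_v$, which gives the last claim.
\end{proof}

\subsubsection*{Choosing the tests}
A \emph{probe} is a probability distribution $\Delta$ on $V$.
Its loss is $\langle\Delta,b\rangle$, and one measurement gives an unbiased sample of it.
A \emph{plan} is a finite list $(\Delta^p)_{p\in P}$ of probes.
For $A\subseteq P$, write $\Delta^A=\sum_{p\in A}\Delta^p$.
The plan \emph{$\theta$-captures} $S$ if there are a nonempty $A\subseteq P$ and a vector $z$ with $0\le z\le\one_S$ such that
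\begin{equation}\label{eq:capture}
h(S)+\cut(z)+\|z-\Delta^A\|_1\le\theta|A|.
\end{equation}
In words, some fractional part of $S$ has a small cut and is nearly a sum of probes.
The next lemma is the core of the proof.
It does not involve $w$.

\begin{lemma}\label{lem:capture}
Let $0<\varepsilon\le1/8$ and $h\in[0,\varepsilon]^V$ with $h(V)\le M$.
Let $\mathcal F$ be a nonempty family of sets $S$ with $h(S)\ge\varepsilon$ and $\cut(S)\le h(S)$.
Put $\theta=16800\sqrt\varepsilon$.
There is a distribution over plans of at most $300M/\varepsilon$ probes that $\theta$-captures each $S\in\mathcal F$ with probability at least $1/200$.
\end{lemma}
\begin{proof}
Only finitely many subfamilies of $\mathcal F$ can be the family captured by a plan.
By the minimax theorem, it therefore suffices to fix a distribution $\mu$ on $\mathcal F$ and construct a random plan that captures an independent $S\sim\mu$ with probability at least $1/200$.
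Let $\pi=\varepsilon/M$ and $\sigma=\sqrt\varepsilon$.

\emph{Step 1: sampling rates.}
Choose $q\in[0,1]^V$ to maximize
\[
\sum_S\mu(S)\ln\bigl(h(S)+q(S)\bigr)-\pi\,q(V).
\]
Define
\[
c(S)=h(S)+q(S),\quad \nu(S)=\frac{\mu(S)}{c(S)},\quad \phi_v=\sum_{S\ni v}\nu(S).
\]
The partial derivative with respect to $q_v$ is $\phi_v-\pi$.
Hence $q_v=1$ if $\phi_v>\pi$, and $q_v=0$ if $\phi_v<\pi$.
Since $\sum_v\phi_vq_v=\sum_S\nu(S)q(S)\le1$, we obtain $\pi q(V)\le1$ and $\sum_{v:\phi_v>\pi}\phi_v\le1$.
Consequently,
\begin{equation}\label{eq:nuh}
\sum_S\nu(S)h(S)=\sum_v\phi_vh_v\le\pi M+\varepsilon=2\varepsilon.
\end{equation}

Let $d(v,u)$ be the total $\nu$-weight of the sets that contain $v$ but not $u$.
Then $d(v,v)=0$ and $d(p,u)\le d(p,v)+d(v,u)$.
Moreover,
\begin{gather}
d(v,u)-d(u,v)=\phi_v-\phi_u,\label{eq:asym}\\
\sum_{v,u}a(v,u)\,d(v,u)=\sum_S\nu(S)\,\cut(S)\le2\varepsilon.\label{eq:length}
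\end{gather}

\emph{Step 2: the probes.}
Put each vertex $v$ into $P$ independently with probability $q_v$.
Then $\phi_p\ge\pi$ for all $p\in P$, and $\E[\pi|P|]\le1$.
Independently, choose $\tau$ uniformly from $[\pi,(1+\sigma)\pi]$, and let $T=\{v:\phi_v>\tau\}$.
Note that $T\subseteq P$.
For $p\in T$, let $\Delta^p$ be the point mass at $p$.

For $p\in P\setminus T$, choose distributions $\Delta^p$ on $V\setminus T$ that jointly minimize
\[
\frac12\sum_{u\notin T}y_u^2+\frac1{\sigma\pi}\sum_{p\in P\setminus T}\sum_u\Delta^p_u\,d(p,u),
\quad\text{where }y=\Delta^P.
\]
Comparison with the point masses gives
\begin{equation}\label{eq:transport}
\sum_{p\in P\setminus T}\sum_u\Delta^p_u\,d(p,u)\le\frac{\sigma\pi|P|}2.
\end{equation}
By optimality, if $p\in P\setminus T$ and $\Delta^p_v>0$, then for all $u\notin T$,
\begin{equation}\label{eq:kkt}
y_v+\frac{d(p,v)}{\sigma\pi}\le y_u+\frac{d(p,u)}{\sigma\pi}.
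\end{equation}
Such a $p$ exists whenever $v\notin T$ and $y_v>0$.
The triangle inequality therefore gives
\begin{equation}\label{eq:lip}
(y_v-y_u)^+\le\frac{d(v,u)}{\sigma\pi}\qquad(v,u\notin T).
\end{equation}

We also have $y\le1$.
On $T$, $y=1$.
Let $U$ be the set on which $y$ attains its maximum over $V\setminus T$.
If $\Delta^p$ puts mass on $U$, then~\eqref{eq:kkt} with $u=p$ shows that $p\in U$.
Hence $y(U)\le|U|$.

\emph{Step 3: the error.}
For $S\in\mathcal F$, take $A=P\cap S$, and let $z$ equal $y$ on $S$ and zero elsewhere.
Let $\err(S)$ be the left side of~\eqref{eq:capture}.
We bound the expected $\nu$-weighted sum of each of its three terms.
The first contributes at most $2\varepsilon$ by~\eqref{eq:nuh}.

For the second term, $y\le1$ gives
\[
\cut(z)\le\cut(S)+\sum_{v,u\in S}a(v,u)\,(y_v-y_u)^+.
\]
Here $\cut(S)$ contributes at most $2\varepsilon$.
A pair $(v,u)$ contributes at most $a(v,u)\,\phi_u\,(y_v-y_u)^+$.
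This is zero if $u\in T$.
If $u\notin T$, then $\phi_u\le2\pi$, and there are two cases.
\begin{itemize}
\item If $v\notin T$, the contribution is at most $2a(v,u)d(v,u)/\sigma$ by~\eqref{eq:lip}.
\item If $v\in T$, it is at most $2\pi a(v,u)$. This case requires $\phi_u\le\tau<\phi_v$, which by~\eqref{eq:asym} has probability at most $d(v,u)/(\sigma\pi)$.
\end{itemize}
By~\eqref{eq:length}, all pairs together contribute at most $8\varepsilon/\sigma=8\sigma$ in expectation.

For the third term,
\[
\|z-\Delta^A\|_1\le\sum_{p\in P\setminus T}\sum_u\Delta^p_u\,\bigl|\one[u\in S]-\one[p\in S]\bigr|.
\]
The $\nu$-weighted sum of the absolute value is $d(p,u)+d(u,p)$.
Since $\phi_u\le(1+\sigma)\pi$ and $\phi_p\ge\pi$, this is at most $2d(p,u)+\sigma\pi$ by~\eqref{eq:asym}.
By~\eqref{eq:transport}, the third term contributes at most $2\sigma\pi|P|$, whose expectation is at most $2\sigma$.

Adding these bounds and using $\nu=\mu/c$, we obtain, for $S\sim\mu$,
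\begin{equation}\label{eq:err}
\E\bigl[\err(S)/c(S)\bigr]\le4\varepsilon+10\sigma\le14\sigma.
\end{equation}

\emph{Step 4: the size of $A$.}
By~\eqref{eq:nuh} and Markov's inequality, $h(S)\le4\varepsilon c(S)$ with probability at least $1/2$.
For such an $S$, we have $c(S)\ge1/4$ and $q(S)\ge c(S)/2\ge1/8$.
Fact~\ref{fact:pz} then gives $|A|>q(S)/2$ with probability at least $1/36$.
So $|A|>c(S)/4$ with probability at least $1/72$.

By Markov's inequality, each of the events $\err(S)>4200\sigma c(S)$ and $|P|>300/\pi$ has probability at most $1/300$.
In the latter event we replace the plan by the empty plan.
Thus~\eqref{eq:capture} holds with probability at least $1/72-2/300>1/200$.
\end{proof}

\subsubsection*{Running the tests}
Fix a plan.
A \emph{candidate} is a triple $(A,z,S)$ in which $A\subseteq P$ is nonempty, $E(S)$ has at most $K$ uncertain edges, $0\le z\le\one_S$, and
\[
\cut(z)+\|z-\Delta^A\|_1\le\theta|A|.
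\]
Its loss is the average of $\beta_p=\langle\Delta^p,b\rangle$ over $p\in A$.

The procedure $\textsc{Search}$ looks for a candidate of small loss.
After $t$ samples $X_{p,1},\dots,X_{p,t}$ of probe $p$, its estimate of $\beta_p$ is
\[
\hat\beta_p(t)=\frac{X_{p,1}+\dots+X_{p,t}}{t+1/\theta}.
\]
There are $\lceil|P|/\theta^2\rceil$ rounds.
Each round chooses a candidate with the smallest average current estimate, and samples one uniformly random probe of its set $A$.
The procedure returns the candidate of a uniformly random round.

\begin{lemma}\label{lem:search}
Let $\theta\le1/2$.
If some candidate has loss at most $2\theta$, then with probability at least $1/2$, $\textsc{Search}$ returns one of loss at most $52\theta$.
\end{lemma}
\begin{proof}
Regard the samples of each probe as an infinite independent sequence.
Since $\E[e^{X_{p,i}}]\le1+(e-1)\beta_p\le e^{2\beta_p}$, Ville's inequality shows that
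\[
Z_p=\sup_{t\ge0}\Bigl(\sum_{i\le t}X_{p,i}-2\beta_pt\Bigr)
\]
satisfies $\Pr[Z_p>x]\le e^{-x}$.
So $\E[Z_p]\le1$.
For all $t$ we have $\hat\beta_p(t)\le2\beta_p+\theta Z_p$.
Comparing with the promised candidate, the probe sampled in any given round has expected current estimate at most $5\theta$.

We next bound the total underestimation.
For $t\ge1/\theta$, the inequality $4\hat\beta_p(t)<\beta_p$ implies $\sum_{i\le t}X_{p,i}<\beta_pt/2$.
By the Chernoff bound, this has probability at most $e^{-\beta_pt/8}$.
Hence
\[
\E\sum_{t\ge0}\bigl(\beta_p-4\hat\beta_p(t)\bigr)^+
\le\frac1\theta+1+\sum_{t\ge1}\beta_pe^{-\beta_pt/8}\le\frac1\theta+9.
\]
Each pair $(p,t)$ is used in at most one round.
So the probe sampled in a random round has expected loss at most $20\theta+\theta^2(1/\theta+9)\le26\theta$.
This expectation equals the expected loss of the returned candidate, and Markov's inequality completes the proof.
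\end{proof}

\begin{algorithm}[t]
\caption{One trial with guess $K$}\label{alg:trial}
$\theta\leftarrow\delta/106$, \ $\varepsilon\leftarrow(\theta/16800)^2$, \ $\eta\leftarrow\varepsilon/2$\;
Run $\textsc{Shrink}(K,\eta)$, freeze $r$, and scale to $\OPT(r)=1$\;
Choose $H\subseteq E$ with $|H|\le K$ to minimize the maximum $r$-density $\lambda_0$ of $(V,E\setminus H)$\;
$\lambda\leftarrow\max\{\lambda_0,1-\eta\}$; define $a$, and $h$ by~\eqref{eq:h}\;
$\mathcal F\leftarrow\{S: h(S)\ge\varepsilon,\ \cut(S)\le h(S)\}$\;
Draw a plan from Lemma~\ref{lem:capture} with $M=4K$\;
$(A,z,S)\leftarrow\textsc{Search}$\;
Measure all uncertain edges of $E(S)$\;
\end{algorithm}

A trial ends early if $\mathcal F$ is empty or there is no candidate.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one trial.
After scaling, $r_e\le2$ for every edge.
Hence $\ex(\lambda)\le\sum_{e\in H}r_e\le2K$ and $h(V)\le4K$, so Lemma~\ref{lem:capture} applies.
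The number of measurements is at most
\[
\frac{3K}{\eta}+\Bigl\lceil\frac{1200K}{\varepsilon\theta^2}\Bigr\rceil+K=O(K/\delta^4).
\]

Suppose that $K\ge k$.
We claim that the trial establishes~\eqref{eq:stop} with probability at least $1/400$, whatever was measured earlier.
By Lemma~\ref{lem:shrink}, $\lambda^*\ge1-\eta$.
If $E(S^*)$ has no uncertain edge after $\textsc{Shrink}$, then~\eqref{eq:stop} already holds.
Otherwise $f_r(S^*)>\lambda^*$.
Since $Q^*$ is a possible choice for $H$, we have $\lambda_0\le\lambda\le\lambda^*$.
In particular, $E(S^*)$ must meet $H$.
By Lemma~\ref{lem:structure}, $S^*\in\mathcal F$.

With probability at least $1/200$, the plan captures $S^*$, say with $A^*$ and $z^*$.
The uncertain edges of $E(S^*)$ lie in $Q^*$, so $(A^*,z^*,S^*)$ is a candidate.
By Lemma~\ref{lem:structure} and~\eqref{eq:capture},
\begin{align*}
\langle\Delta^{A^*},b\rangle
&\le\eta\|z^*\|_1+h(S^*)+\|z^*-\Delta^{A^*}\|_1\\
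&\le\bigl(\eta(1+\theta)+\theta\bigr)|A^*|\le2\theta|A^*|.
\end{align*}
By Lemma~\ref{lem:search}, with conditional probability at least $1/2$ the returned candidate $(A,z,S)$ has loss at most $52\theta$.
Since $\|z\|_1\ge(1-\theta)|A|$, it then satisfies
\[
\langle z,b\rangle+\cut(z)\le53\theta|A|\le\delta\|z\|_1.
\]
Both sides are integrals over the level sets of $z$.
So some nonempty level set $U\subseteq S$ has $b(U)+\cut(U)\le\delta|U|$.
By~\eqref{eq:dense}, $f_w(U)\ge1-\delta$.
After the last line of the trial, all weights in $E(U)$ are known, and~\eqref{eq:stop} holds.
This proves the claim.

The full algorithm runs $600$ trials for each $K=1,2,4,\dots$.
If $k=0$, it stops before measuring anything.
Otherwise, each value $K\ge k$ fails with probability at most $(1-1/400)^{600}<1/4$, while the cost bound only doubles from one value to the next.
The expected total is therefore $O(k/\delta^4)$.
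\end{proof}

The deterministic bound in Theorem~\ref{thm:negative}(b) is tight for fixed $\delta$.
Run $\textsc{Shrink}(K,\delta)$.
Then, $K$ times, take a set of largest $r$-density among those with between $1$ and $K$ uncertain edges, and measure these edges.
If $K\ge k$ and $E(S^*)$ still has an uncertain edge, the chosen set has $r$-density above $\lambda^*$, so it contains an unmeasured edge of $Q^*$.
Thus $E(S^*)$ is fully known at the end.
With doubling, this uses $\min\{m,O(k^2+k/\delta)\}$ measurements, a ratio of $O(\sqrt m+1/\delta)$.

\section{Polynomial-Time Discovery\\ without a Certificate}\label{sec:poly}

\subsection{Problem Definition}

Algorithm~\ref{alg:trial} optimizes over exponentially many sets, mainly because its answer must be cheap to verify.
We now accept statistical evidence instead.

\begin{problem}\label{prob:pac}
In the setting of Problem~\ref{prob:main}, suppose that all bounds and weights are integers in $[0,r_{\max}]$.
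Given $\delta,\gamma\in(0,1)$, return a set $S$ that satisfies $f_w(S)\ge(1-\delta)\OPT(w)$ with probability at least $1-\gamma$.
\end{problem}

\subsection{Algorithm and Analysis}

\begin{theorem}\label{thm:poly}
There is a randomized polynomial-time algorithm for Problem~\ref{prob:pac} that, with probability at least $1-\gamma$, is correct and makes $O\bigl(k\delta^{-3}\log^4(nr_{\max}/\gamma)\bigr)$ measurements.
\end{theorem}

We first replace the exhaustive choice of $H$.

\begin{lemma}\label{lem:greedy}
After $\textsc{Shrink}(K,\eta)$, suppose that $\OPT(r)>0$.
One can compute $H$ and $\lambda$ in polynomial time so that the vector $h$ in~\eqref{eq:h} has $h(V)=O(K\log(nr_{\max}))$.
If $K\ge k$ and $E(S^*)$ has an uncertain edge, then the hypotheses of Lemma~\ref{lem:structure} hold.
\end{lemma}
\begin{proof}
We work with the unscaled weights, so $\Lambda=\OPT(r)\ge1/2$.
For a nonnegative multiple $t$ of $1/(2n)$, let $\ex_H(t)$ be the value of $\ex(t)$ after deleting $H$.
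By the max-flow min-cut theorem, it is the total weight of $E\setminus H$ minus the largest part of that weight that can be assigned to endpoints with loads at most $t$.
A maximum flow value is submodular in the set of sources~\cite{Megiddo74}.
Hence $H\mapsto2n(\ex(t)-\ex_H(t))$ is monotone, submodular, and integer valued, with singleton values at most $2nr_{\max}$.
By Wolsey's theorem~\cite{Wolsey82}, the greedy algorithm finds an $H$ with $\ex_H(t)=0$ whose size is within a factor $\kappa=1+\ln(2nr_{\max})$ of the minimum.

Call $t$ \emph{accepted} if this $H$ has size at most $\kappa K$.
Every $t\ge\Lambda$ is accepted, and so is every $t\ge\lambda^*$ if $K\ge k$.
Binary search finds an accepted $t$ such that $t'=t-1/(2n)$ is negative or not accepted.
Take the corresponding $H$, and let $\lambda=\max\{t',(1-\eta)\Lambda\}\le\Lambda$.
Then $\ex(\lambda)\le\ex(t)+1/2\le(2|H|+1)\Lambda$, which gives the bound on $h(V)$ after scaling.

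If $K\ge k$, then $t'<\lambda^*$, and so $\lambda\le\lambda^*$ by Lemma~\ref{lem:shrink}.
If $E(S^*)$ also has an uncertain edge, integrality gives $f_r(S^*)\ge\lambda^*+1/n>t$.
So $E(S^*)$ meets $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
As before, we stop whenever~\eqref{eq:stop} holds.
We may therefore assume $k\ge1$.
We may also assume $\delta\ge1/m$, since otherwise measuring every edge meets the bound.
Put
\[
\theta=\frac\delta5,\quad R=\Bigl\lceil\frac{\ln(100n)}\theta\Bigr\rceil,\quad \varepsilon=2\eta=\frac{\theta}{300R}.
\]

\emph{A trial.}
Run $\textsc{Shrink}(K,\eta)$, apply Lemma~\ref{lem:greedy}, and form $a$ and $h$.
Put each $v$ into a set $P$ independently with probability $h_v/\varepsilon$.
Abandon the trial if $|P|>100h(V)/\varepsilon$.
Otherwise perform $R$ rounds, stopping if $P$ becomes empty.

Each round starts with one unit of mass at each vertex of $P$.
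Choose a flow with capacity $a(v,u)/\theta$ on each arc $(v,u)$ that minimizes $\sum_vy_v^2$, where $y$ is $\one_P$ plus the net inflow.
By optimality, whenever $y_v>y_u$, the arc $(v,u)$ is saturated and the arc $(u,v)$ is empty.
No flow leaves the set of minimizers of $y$, and none enters the set of maximizers, so $0\le y\le1$.
Every level set $U$ satisfies $y(U)=|P\cap U|-\cut(U)/\theta$, and hence
\begin{equation}\label{eq:level}
\cut(U)\le\theta|U|.
\end{equation}
A path decomposition of the flow gives probes $\Delta^p$, $p\in P$, with $\Delta^P=y$ and
\begin{equation}\label{eq:escape}
\sum_{p\in P\cap S}\Delta^p(V\setminus S)\le\cut(S)/\theta\qquad(S\subseteq V).
\end{equation}

The round now takes two steps.
\begin{enumerate}
\item Choose $U=\{v:y_v>t\}$, where $t\ge0$ has probability density $|\{v:y_v>t\}|/|P|$. Estimate $b(U)/|U|$ by sampling, and output $U$ if the estimate is at most $3\theta$.
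\item For each $p\in P$, take one sample $X$ of the loss of $\Delta^p$, and delete $p$ from $P$ with probability $X$.
\end{enumerate}
If the estimate has error at most $\theta$, an output set has density at least $1-5\theta=1-\delta$ by~\eqref{eq:dense} and~\eqref{eq:level}.
It is then a correct answer, because $\OPT(w)\le1$.

\emph{Success probability.}
Let $K\ge k$, and suppose that~\eqref{eq:stop} fails after $\textsc{Shrink}$.
Then $E(S^*)$ has an uncertain edge, so Lemma~\ref{lem:structure} applies.
For the analysis, let the rounds continue regardless of outputs or abandonment.
Put $j=h(S^*)/\varepsilon\ge1$.
By Fact~\ref{fact:pz}, initially $|P\cap S^*|>j/2$ with probability at least $1/8$.

Apply~\eqref{eq:escape} to $S^*$, and Lemma~\ref{lem:structure} to the restriction of $\Delta^{P\cap S^*}$ to $S^*$.
The expected number of deletions from $P\cap S^*$ in one round is at most
\[
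h(S^*)/\theta+\eta j+h(S^*)\le3\varepsilon j/\theta.
\]
Over all rounds this is at most $j/100$.
So $P$ is nonempty at the end with probability at least $1/8-1/50$.

Call a round \emph{good} if $P\ne\emptyset$ and $\langle y,b\rangle\le\theta|P|$.
Any other round multiplies $|P|$ by at most $1-\theta$ in expectation.
Hence the probability that $P$ stays nonempty without a good round is at most $n(1-\theta)^R\le1/100$.
The trial is abandoned with probability at most $1/100$.
So a good round is performed with probability more than $1/12$.

In the first good round, $\E[b(U)/|U|]=\langle y,b\rangle/|P|\le\theta$.
Thus, with overall probability at least $1/24$, the trial tests a set with $b(U)\le2\theta|U|$.
An accurate estimate accepts such a set.

\emph{Total cost.}
Run $O(\log(2/\gamma))$ trials for each power of two $K\le2m$, in increasing order, and return $V$ if none produces an output.
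By the Hoeffding bound, $O(\delta^{-2}\log(n/\gamma))$ samples per estimate make all estimates accurate with probability at least $1-\gamma/2$.
Hence, with probability at least $1-\gamma$, the algorithm stops with a correct answer at some $K\le2k$.
A trial uses
\[
O\bigl(K/\eta+R\,h(V)/\varepsilon+R\delta^{-2}\log(n/\gamma)\bigr)
\]
measurements, and summing over the trials gives the stated bound.
The computation consists of polynomially many maximum flows and convex quadratic programs, which are solvable in polynomial time~\cite{KTK80}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With exact unit-cost measurements and weights strictly inside their intervals, a randomized algorithm can certify a $(1-\delta)$-approximate densest subgraph at $O(\delta^{-4})$ times the cost of the smallest proof of the maximum density.
No constant factor is possible for exact answers, for deterministic algorithms, or for general set systems.

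Several questions remain open.
The best exponent of $1/\delta$ lies between $1$ and $4$.
We do not know whether the certificate of Theorem~\ref{thm:main} can be found in polynomial time.
Our proofs also do not cover unequal measurement costs, or a clairvoyant who must identify a densest subgraph without proving its density.

\end{document}
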